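# The Cost of Not Knowing Where to Evaluate: Certificate Bounds for Mixed-Integer Optimization with Implicit Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded mixed-integer problems with $p$ implicit equations in at most $d$ variables each, where $d$ is fixed. The constraint functions can only be evaluated and have known Lipschitz constants in the maximum norm. The method of Schmidt, Sirvent, and Wollner reaches a feasibility tolerance $\varepsilon$ by solving $O(p\varepsilon^{-d})$ mixed-integer linear problems (MILPs). We sharpen this to a bound in terms of the size $C$ of a smallest certificate. This is a set of evaluations that rules out, with a safety margin, all points that violate the tolerance and are at least as good as the optimum. Our deterministic algorithm keeps the known bound and needs only $O(C\kappa)$ MILPs and $O(pC\kappa^{(d+5)/2})$ evaluations, where $\kappa$ is logarithmic in $p$ and in the inverse relative margin. The original method can need $\Omega(\varepsilon^{1-d})$ MILPs even if $C=1$. For $d\ge3$, every algorithm, also a randomized one, needs $pC\kappa^{\lceil d/2\rceil-1-o(1)}$ evaluations on some instances. Hence, the optimal exponent of $\kappa$ is $d/2+O(1)$. Only MILP solves and evaluations are counted.

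*Key words and phrases.* Mixed-Integer Nonlinear Optimization, Lipschitz Optimization, Certificates, Oracle Complexity.

## 1. Introduction

Mixed-integer nonlinear models combine discrete decisions with nonlinear physics. If the physics is only available through a simulation, convex envelopes are out of reach. A known Lipschitz constant still makes global optimization possible, because a nonzero constraint value rules out a whole box around the point of evaluation.

Schmidt, Sirvent, and Wollner [15], extending their work [14], turn this observation into a decomposition method. It solves an MILP, evaluates the constraints at the solution, removes the resulting boxes, and repeats. Their main result is finite termination within $O(p\varepsilon^{-d})$ iterations. Grübel et al. [11] develop other relaxations for multivariate constraints, and Göß et al. [10] treat general norms. The complexity bounds in these papers are of worst-case type. They do not tell whether an instance that can be settled by a few well-placed evaluations is also solved quickly. For the method of [15], this need not be so; see Example 2.3.

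Instance-wise guarantees are known for optimizing a single Lipschitz function over a box. Hansen, Jaumard, and Lu [13] obtain one in dimension one. Bachoc, Cesari, and Gerchinovitz [3] and, in sharper form, Zhao [16] cover every dimension. They require the known Lipschitz constant to exceed the true one, at least near the optimizers, and for $d\ge2$ they lose a factor that is polynomial in the inverse of this slack. Here we allow exact Lipschitz constants, several constraints, and an arbitrary MILP part.

The paper contains three results. They are stated for fixed $d$ and use the certificate size $C$ and the logarithmic parameter $\kappa$ of Section 2. For fixed problem data and any margin that is polynomial in $\varepsilon$, we have $\kappa=O(\log(1/\varepsilon))$.

1. A deterministic algorithm satisfies the iteration bound of [15], solves $O(C\kappa)$ MILPs, and makes $O(pC\kappa^{(d+5)/2})$ evaluations (Theorem 3.4).
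2. For $d\ge3$, no algorithm can lower the exponent $(d+5)/2$ below $\lceil d/2\rceil-1$ (Theorem 4.1).
3. For one constraint, large $\kappa$, and a budget of $E\in[\kappa^{d+4},2^\kappa]$ evaluations per iteration, $O(C\kappa/\log E)$ MILPs suffice. For $d\ge2$, this order is optimal among deterministic box-exclusion methods that see the MILP part only through master solutions (Theorem 4.2).

Several ideas are borrowed. Box certificates serve as a benchmark for database joins in [1]. The weight updates follow geometric set covering [6], and the exponential potential follows online set covering [2]. The principle that each step either learns or covers appears in [12], and our use of binary expansions goes back to [5]. Lemma 3.2 is a weighted incidence bound of the Zarankiewicz type studied in [4, 7]. The exponents obtained there grow at least like $d$ instead of $d/2$, so we include a proof. The lower bounds use Chazelle's point–box configurations [8] and the nested intervals known from online hitting sets [9].

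## 2. Problem Definition

The problems under consideration read

$$\min_x\ h^\top x\quad\text{s.t.}\quad x\in X,\qquad F_i(x_{c(i)})=0,\quad i\in[p]. \tag{1}$$

The set $X\subseteq\mathbb R^n\times\mathbb Z^m$ is given by linear constraints and finite bounds. The continuous sub-vector $x_{c(i)}$ ranges over a box $D_i$ with side lengths $\sigma^i_l$. After adding arguments that are fixed to zero, every $F_i$ has exactly $d$ arguments. Throughout, $\|\cdot\|$ is the maximum norm, and the constants in $O_d$, $\Omega_d$, and $\Theta_d$ depend only on $d$.

**Assumption 1.** *Each $F_i$ is given by an evaluation oracle and is Lipschitz continuous on $D_i$ with respect to $\|\cdot\|$, with a known constant $L_i>0$.*

We extend $F_i$ to $\mathbb R^d$ by composing it with the coordinate-wise projection onto $D_i$. This preserves $L_i$.

A point $x\in X$ is *$\varepsilon$-feasible* if $|F_i(x_{c(i)})|\le\varepsilon$ for all $i$. Let $h^*$ be the optimal value of (1), and let $h_\varepsilon\le h^*$ be the best value of an $\varepsilon$-feasible point. Both may be $+\infty$. As in [15], a *correct answer* is an $\varepsilon$-feasible point of value at most $h^*$, or a true report that (1) is infeasible.

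Fix a margin $\eta\in(0,\varepsilon/2]$. An evaluation of $F_i$ at $y$ yields the boxes

$$B_i(y)=\{x: L_i\|x-y\|<|F_i(y)|\},\qquad B_i^\eta(y)=\{x: L_i\|x-y\|\le|F_i(y)|-\eta\}.$$

The first one contains the second one and no zero of $F_i$.

**Definition 2.1** (Certificate)**.** Let $S(\tau)$ consist of all $x\in X$ with $h^\top x\le\tau$ that are not $\varepsilon$-feasible. A *certificate for level $\tau$* is a nonempty set of pairs $(i,y)$, $y\in D_i$, such that every $x\in S(\tau)$ satisfies $x_{c(i)}\in B_i^\eta(y)$ for one of them. Its smallest possible size is $C(\tau)$, and $C:=C(h^*)$.

The iteration bound of [15, Theorem 3.4] is

$$N:=\sum_{i\in[p]}\prod_{l\in[d]}\left\lfloor \sigma^i_lL_i/\varepsilon+1\right\rfloor .$$

We always have $C\le2^dN$. To see this, cover $D_i$ by cubes of side $\varepsilon/(2L_i)$ and evaluate $F_i$ at one point with $|F_i|>\varepsilon$ in each cube that has such a point. Finally, let $\kappa$ be the smallest positive integer with

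$$2^\kappa>\max\Big\{p,\ \max_{i,l}3L_i\sigma_l^i/\eta\Big\}.$$

Then $N\le p\,2^{d\kappa}<2^{(d+1)\kappa}$.

The next lemma is a standard indistinguishability argument, cf. [3, 16], and explains why certificates are a fair benchmark. Consider a possibly randomized algorithm that knows all data except the $F_i$. We call it *reliable* if it answers correctly with probability at least $2/3$ whenever Assumption 1 holds. We call it *$\eta$-reliable* if this remains true when the oracle values may be wrong by up to $\eta$.

**Lemma 2.2.** *Let $x\in X$ with $h^\top x<h_\varepsilon$, and run a reliable algorithm with the exact oracle. With probability at least $1/3$, it evaluates some $F_i$ at a point $y$ with $x_{c(i)}\in B_i(y)$. For an $\eta$-reliable algorithm, the same holds with $B_i^\eta(y)$.*

*Proof.* Let $\tilde F_i(y)$ be the median of $F_i(y)$ and $\pm L_i\|y-x_{c(i)}\|$. These functions satisfy Assumption 1 and make $x$ feasible. Since $h^\top x<h_\varepsilon$, no answer is correct for both $F$ and $\tilde F$. Moreover,
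$$|F_i(y)-\tilde F_i(y)|=\max\{0,|F_i(y)|-L_i\|y-x_{c(i)}\|\}.$$
With the same random bits, the two runs therefore agree until an evaluation with $x_{c(i)}\in B_i(y)$ occurs. Their answers differ with probability at least $1/3$, which gives the first claim. For the second, let the oracle for $\tilde F_i$ return $F_i(y)$ whenever $x_{c(i)}\notin B^\eta_i(y)$. Its error is less than $\eta$. □

**Example 2.3.** Take $F(x)=x_1$ on $[0,1]^d$ with $L=1$, $\varepsilon\le1/4$, and the linear constraint $x_1=2\varepsilon$. One evaluation at $(1,\frac12,\dots,\frac12)$ is a certificate, so $C=1$. Algorithm 1 of [15] evaluates $F$ only on $X$ and obtains boxes of side $4\varepsilon$. It thus needs at least $(4\varepsilon)^{1-d}$ iterations.

## 3. Algorithm

We keep the master problem of [15],

$$\min_x\ h^\top x\quad\text{s.t.}\quad x\in X,\qquad x_{c(i)}\in\Omega_i,\quad i\in[p], \tag{2}$$

where $\Omega_i$ is $D_i$ minus finitely many boxes $B_i(y)$. It is a relaxation of (1) and can be written as an MILP with $O(d)$ additional variables and constraints per box [15, Lemma 3.2].

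What changes is the choice of the evaluation points. We maintain weights on regions that might be excludable, raise the weights of the regions that contain an iterate, and test regions of large weight. The aim is that no box $B_i^\eta(y)$, whether we ever find it or not, receives many iterates.

The constraints are treated separately, so we fix $i$ and drop it from the notation. We move the lower corner of $D$ to the origin and use $\eta/(3L)$ as the unit of length. Then $D\subseteq[0,2^\kappa)^d$, the function $r:=3|F|/\eta$ is $1$-Lipschitz, and

$$B(y)=\{x:\|x-y\|<r(y)\},\qquad B^\eta(y)=\{x:\|x-y\|\le r(y)-3\}.$$

We identify $z\in\mathbb Z^d$ with the *cell* $z+[0,1]^d$. The cell of $x\in D$ is $\lfloor x\rfloor\in G:=\{0,\dots,2^\kappa-1\}^d$. A dyadic interval of length $2^s$ is a set $\{j2^s,\dots,(j+1)2^s-1\}$ with $j\in\mathbb Z$.

- A *frame* $f$ is a product of $d$ dyadic intervals of equal length $2^s$ inside $G$, together with a choice of the natural or the reversed order for each coordinate. We write $\preceq$ for the resulting product order.
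- A *candidate* is a pair $q=(f,u)$ with $u\in f$. It *contains* the cells $z\in f$ with $z\preceq u$. We write $(f,u)\preceq(f,u')$ if $u\preceq u'$. Candidates of different frames are incomparable.
- The *test cube* of $q$ is the cube of side $2^s$ whose $\preceq$-largest cell is $u$. It includes all cells of $q$.
- To *test* $q$ means to evaluate $F$ at the center $y_q$ of its test cube. The candidate *passes* if $r(y_q)>2^{s-1}$. In this case, all its cells lie in $B(y_q)$.
- A candidate $q'$ is *safe* if every $q\preceq q'$ would pass.

Every cell of $G$ lies in $2^d(\kappa+1)$ frames. Hence, the set $\mathcal Q$ of candidates has $2^d(\kappa+1)2^{d\kappa}$ elements.

**Lemma 3.1.** *For every $y$, there are at most $7^d$ safe candidates that together contain the cells of all points in $B^\eta(y)\cap D$.*

*Proof.* We may assume $r(y)\ge3$. The cells that lie entirely in $B(y)$ form a product $J=\prod_lJ_l$ of integer intervals with $2r(y)-2\le|J_l|<2r(y)$. These sizes are at least $4$ and differ by at most one. The set $J$ includes the cell of every point in $B^\eta(y)\cap D$.

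Let $s\le\kappa$ be maximal with $3\cdot2^s\le\min_l|J_l|$. Then $s=\kappa$, or $|J_l|\le6\cdot2^s$ for all $l$. In both cases, $J$ meets at most $7^d$ dyadic cubes $f=\prod_lI_l\subseteq G$ of side $2^s$. Fix one of them. Each $J_l$ extends beyond $I_l$ by at least $2^s$ elements on one side. Orient coordinate $l$ so that this side is the lower one, and let $u$ be the largest cell of $J\cap f$.

The candidate $(f,u)$ contains $J\cap f$, and the test cube of every $q\preceq(f,u)$ consists of cells of $J$. This gives $\|y_q-y\|+2^{s-1}<r(y)$. Therefore, $r(y_q)\ge r(y)-\|y_q-y\|>2^{s-1}$. □

The second lemma is the source of the exponent $d/2$. Put
$$Z:=2^{3^d}Z_0,\qquad Z_0:=4^d(\kappa+1)^{(d-1)/2}.$$
We write ${\downarrow}v=\{z:z\le v\}$ and ${\uparrow}v=\{u:u\ge v\}$, and $|\mu|$ for the total mass of a weight function $\mu$.

**Lemma 3.2.** *Let $\mu$ and $w$ be nonnegative weights on $\{0,\dots,2^s-1\}^d$ with $s\le\kappa$. Suppose that every $v$ in this set satisfies $\mu({\downarrow}v)\le1$ or $w({\uparrow}v)\le1$. Then*
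$$\sum_{z\le u}\mu_zw_u\le Z\,(|\mu|+|w|).$$

*Proof.* Consider a pair $z\le u$. For $l<d$, let $t_l(z,u)\in\{0,\dots,\kappa\}$ be the smallest $t$ for which $z_l$ and $u_l$ lie in a common dyadic interval of length $2^t$. Let $\xi_l$ be the largest element of the lower half of this interval, with $\xi_l=z_l$ if $t=0$. Thus $z_l\le\xi_l\le u_l$.

For a pattern $\pi\in\{-1,0,1\}^{d-1}\times\{-1,1\}$, define $v=v^\pi(z,u)$ by letting $v_l$ be $z_l$, $\xi_l$, or $u_l$ if $\pi_l$ is $-1$, $0$, or $1$, respectively. We use two facts.

(a) Let $u'\ge z$. Then $u'_l\ge v_l$ holds if $\pi_l=-1$, or if $u_l'\ge u_l$, or if $l<d$ and $\operatorname{sgn}(t_l(z,u')-t_l(z,u))=\pi_l$.

(b) Let $z'\le u$. Then $z'_l\le v_l$ holds if $\pi_l=1$, or if $z_l'\le z_l$, or if $l<d$ and $\operatorname{sgn}(t_l(z,u)-t_l(z',u))=\pi_l$.

Indeed, equal values of $t_l$ give the same $\xi_l$. A larger value for the primed point forces $u'_l>u_l$ in (a) and $z_l'<z_l$ in (b).

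Color the pair $(z,u)$ with the set $\Sigma$ of all $\pi$ for which $w({\uparrow}v^\pi(z,u))\le1$. For $\pi\notin\Sigma$, the hypothesis gives $\mu({\downarrow}v^\pi(z,u))\le1$. There are at most $2^{3^d}$ colors.

Fix a color $\Sigma$ and two arbitrary points $z^0$ and $u^0$. Let $U$ consist of all $u\ge z^0$ for which $(z^0,u)$ has color $\Sigma$. Let $P$ consist of all $z\le u^0$ for which $(z,u^0)$ has color $\Sigma$. We claim that

$$\min\{w(U),\mu(P)\}\le Z_0. \tag{3}$$

If this holds, then $w(U)\le Z_0$ for every choice of $z^0$, or $\mu(P)\le Z_0$ for every choice of $u^0$. The pairs of color $\Sigma$ then contribute at most $Z_0(|\mu|+|w|)$, and the lemma follows.

To prove (3), abbreviate $t(u)=t(z^0,u)$ for $u\in U$ and $t(z)=t(z,u^0)$ for $z\in P$. Let $\Pi^+$ be the set of patterns in $\{0,1\}^{d-1}\times\{-1\}$ with at most $(d-1)/2$ zeros, and let $\Pi^-=-\Pi^+$.

*Case 1: There is a pattern $\pi\in\Pi^+\setminus\Sigma$.* Group the points $z\in P$ by the values $t_l(z)$ at the zeros of $\pi$. There are at most $(\kappa+1)^{(d-1)/2}$ groups. If $z$ has the largest last coordinate in its group, then (b) places the whole group in ${\downarrow}v^\pi(z,u^0)$. Each group thus has mass at most $1$, and $\mu(P)\le Z_0$.

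*Case 2: There is a pattern $\pi\in\Pi^-\cap\Sigma$.* Group $U$ in the same way, and choose the smallest last coordinate in each group. Fact (a) gives $w(U)\le Z_0$.

*Case 3: $\Pi^+\subseteq\Sigma$ and $\Pi^-\cap\Sigma=\emptyset$.* Let $U_t=\{u\in U:t(u)=t\}$, and define $P_t$ likewise. Any two elements of $U_t$ can be named $u$ and $u'$ so that $u'_l\ge u_l$ for at least half of the indices $l<d$. By (a), $u'\ge v^\pi(z^0,u)$ for some $\pi\in\Pi^+$. Summing over all pairs gives $w(U_t)^2\le2|\Pi^+|\,w(U_t)$. The same argument applies to $P_t$ with (b) and $\Pi^-$. Hence,

$$w(U_t)\le2^d\quad\text{and}\quad\mu(P_t)\le2^d\qquad\text{for all }t. \tag{4}$$

Put $A=w(U)\mu(P)$. Give a quadruple $(u,z,u',z')\in(U\times P)^2$ the mass $w_u\mu_zw_{u'}\mu_{z'}$, and consider those with
$$t(u)+t(z)=t(u')+t(z')\quad\text{and}\quad u'_d\ge u_d.$$
The sum $t(u)+t(z)$ takes at most $(2\kappa+1)^{d-1}$ values. By the Cauchy–Schwarz inequality and the symmetry between $(u,z)$ and $(u',z')$, these quadruples have mass at least $A^2/(2(2\kappa+1)^{d-1})$.

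For such a quadruple, let $\pi=(\operatorname{sgn}(t(u')-t(u)),1)$. Since $t(u')-t(u)=t(z)-t(z')$, facts (a) and (b) give
$$u'\ge v^\pi(z^0,u)\quad\text{and}\quad z'\le v^\pi(z,u^0).$$
Fix $u$, $z$, and $\pi$. If $\pi\in\Sigma$, the possible $u'$ have mass at most $1$, and each of them determines $t(z')$. If $\pi\notin\Sigma$, the possible $z'$ have mass at most $1$, and each of them determines $t(u')$. By (4), all quadruples together have mass at most $3^{d-1}2^dA$.

Comparing the two estimates yields $A\le4^d3^{d-1}(\kappa+1)^{d-1}\le Z_0^2$. This proves (3). □

We can now state the method. For each constraint, it stores weights $w_q\ge0$, $q\in\mathcal Q$, and a set $O\subseteq G$ of *open* cells. The *load* of a cell and the *potential* are

$$W(z):=\sum_{q\ni z}w_q,\qquad H:=\ln\sum_{z\in O}e^{W(z)}-\ln|G|-1,$$

with $H=-\infty$ if $O=\emptyset$. A candidate $q$ is *eligible* if

$$\sum_{q'\succeq q}w_{q'}\ \ge\ \lambda:=\frac1{2^{d+1}(\kappa+1)Z}.$$

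Let $\nu(k)$ be the number of ones in the binary expansion of $k$.

---

**Algorithm 1** Box Exclusion with Weighted Tests

**Require:** Problem (1), $\varepsilon>0$, $\eta\in(0,\varepsilon/2]$, and an integer $R\ge2$.

For each constraint $i$, set $\Omega_i\leftarrow D_i$, $O\leftarrow G$, and $w_q\leftarrow1/|\mathcal Q|$ for all $q$. Then repeat the following for $k=1,2,\dots$

1. Solve (2). If it is infeasible, report that (1) is infeasible and stop.
2. Evaluate all $F_i$ at the solution $x^k$. If $x^k$ is $\varepsilon$-feasible, return it.
3. For each $i\in[p]$, using the data of this constraint:
   - (i) Remove $B_i(x^k_{c(i)})$ from $\Omega_i$.
   - (ii) Multiply $w_q$ by $R$ for every $q$ that contains the cell of $x^k_{c(i)}$.
   - (iii) While $H>\nu(k)$, test an eligible $q$ that maximizes $\sum_{z\in O\cap q}e^{W(z)}$. If it passes, remove $B_i(y_q)$ from $\Omega_i$ and the cells of $q$ from $O$. If it fails, set $w_{q'}\leftarrow0$ for all $q'\succeq q$.

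---

We call an iteration *proper* if it reaches Step 3. The counting argument of [15] applies without change. The boxes $D_i$ are covered by $N$ cubes in total, of side $\varepsilon/L_i$ each. Every proper iteration entirely removes one of these cubes that contained the iterate. Hence, every proper iteration has index $k\le N$.

**Lemma 3.3.** *Step 3(iii) is well defined and terminates. At the start of every iteration, all open cells have load at most $\Lambda:=4d\kappa$. The first $T$ proper iterations make $O_d(R^2\kappa^{(d+3)/2}T)$ tests per constraint.*

*Proof.* We use induction on $k$. A superscript $j<k$ refers to the state after iteration $j$, and $j=0$ to the initial state. Initially, all loads are at most $1$. Together with the stopping rule, this gives $H^j\le\nu(j)$. Since $j<2^{(d+1)\kappa}$, every $z\in O^j$ satisfies
$$W^j(z)\le\nu(j)+\ln|G|+1\le(d+1)\kappa+d\kappa+1\le\Lambda.$$

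The cell of an iterate is open, because all other cells lie in removed boxes. Step 3(ii) therefore adds total weight at most $M:=R\Lambda$ and raises $H$ by at most $M$. Step 3(iii) raises neither $H$ nor any weight.

*Claim. Suppose that $0\le j<k$ and that $H\ge\nu(j)+1$ holds during Step 3(iii) of iteration $k$. Then an eligible candidate exists. If the chosen one passes, $H$ drops by at least $1/(2ZM(k-j))$.*

Let $\mu$ be the probability distribution on $O$ proportional to $e^{W(z)}$. Put $\Delta_q=\max\{w_q-w_q^j,0\}$ and $\Delta(z)=\sum_{q\ni z}\Delta_q$. Then $\Delta_q\le w_q$ and $|\Delta|\le M(k-j)$. From $W(z)-\Delta(z)\le W^j(z)$ and $O\subseteq O^j$, we obtain
$$\sum_z\mu_ze^{-\Delta(z)}\le e^{H^j-H}\le e^{-1}.$$
Jensen's inequality gives $\sum_z\mu_z\Delta(z)\ge1$.

Let $\theta$ be the largest $\mu$-mass of an eligible candidate, with $\theta=0$ if there is none, and let $\theta'>\theta$. In each frame, the weights $\mu/\theta'$ and $\Delta/\lambda$ satisfy the hypothesis of Lemma 3.2. Its first alternative holds at eligible candidates and its second one at all others. Summing over the frames yields
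$$1\le\sum_z\mu_z\Delta(z)\le Z\big(\lambda\,2^d(\kappa+1)+\theta'|\Delta|\big)\le\tfrac12+Z\theta'M(k-j).$$
Thus $\theta\ge1/(2ZM(k-j))$. A passed test lowers $H$ by $-\ln(1-\theta)\ge\theta$, which proves the claim.

We now count the passed tests of iteration $k$. Let $2^a$ be the largest power of two that divides $k$. Then
$$\nu(k-2^b)=\nu(k)-1+a-b\qquad\text{for }0\le b\le a.$$
In particular, the loop starts with $H\le\nu(k-1)+M=\nu(k)+a+M-1$. Before each test, we therefore have $H-\nu(k)\in(g,g+1]$ for an integer $g$ with $0\le g<a+M$. The claim then applies with $j=k-2^b$ and $b=\max\{a-g,0\}$. This shows that the loop is well defined and that at most $2ZM2^b+1\le3ZM2^b$ tests pass for this value of $g$. Summing over $g$ gives at most $3ZM(2^{a+1}+M)$ passed tests.

Among the indices $k\le T$, the exponent $a$ takes at most $(d+1)\kappa$ values, and each value occurs at most $T/2^a$ times. The terms $2^{a+1}$ thus add up to at most $2(d+1)\kappa T\le MT$. Hence, at most $6ZM^2T$ tests pass in total.

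Every failed test deletes weight at least $\lambda$, while the total weight ever present is at most $1+MT$. So at most $(1+MT)/\lambda$ tests fail. Both counts are $O_d(R^2\kappa^{(d+3)/2}T)$. In particular, the loop terminates. □

**Theorem 3.4.** *Suppose that Assumption 1 holds, and put*
$$\Gamma:=7^d\left(1+\frac{5d\kappa}{\log_2R}\right).$$
*Algorithm 1 returns a correct answer after at most*
$$\min\{N,\ \Gamma C\}$$
*proper iterations. For every $\tau$, at most $\Gamma\,C(\tau)$ of them have $h^\top x^k\le\tau$. During the first $k$ iterations, each $F_i$ is evaluated $O_d(R^2\kappa^{(d+3)/2}k)$ times.*

*In particular, for $R=2$ the algorithm solves $O_d(C\kappa)$ master problems and makes $O_d(pC\kappa^{(d+5)/2})$ evaluations.*

*Proof.* Termination, the bound $N$, and the number of evaluations follow from Lemma 3.3 and the paragraph before it. Since (2) is a relaxation of (1), a report of infeasibility is true, and all iterates satisfy $h^\top x^k\le h^*$. Hence, the answer is correct.

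Consider a safe candidate. No failed test sets its weight to zero. Suppose that it contains the cells of $j$ proper iterates. When the last of them is computed, the candidate has weight $R^{j-1}/|\mathcal Q|$. This is at most $\Lambda$, because the cell of that iterate is open. From $\log_2\Lambda\le2d\kappa$ and $\log_2|\mathcal Q|\le3d\kappa$, we get $j\le1+5d\kappa/\log_2R$. Lemma 3.1 now shows that, for all $i$ and $y$,

$$\big|\{k:\ k\text{ is proper and }x^k_{c(i)}\in B_i^\eta(y)\}\big|\le\Gamma. \tag{5}$$

A proper iterate of value at most $\tau$ lies in $S(\tau)$. Summing (5) over a smallest certificate for level $\tau$ gives the bound $\Gamma C(\tau)$. The choice $\tau=h^*$ covers all proper iterates. □

In Example 2.3 with $\eta=\varepsilon/2$, the number of master problems drops from $\Omega_d(\varepsilon^{1-d})$ to $O_d(\log(1/\varepsilon))$. Inequality (5) also allows a direct comparison with other algorithms, including those designed for the instance at hand.

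**Corollary 3.5.** *Let $T'$ be the number of iterates of Algorithm 1 with $h^\top x^k<h_\varepsilon$. On the same instance, every $\eta$-reliable algorithm makes at least $T'/(3\Gamma)$ evaluations in expectation. If no $\varepsilon$-feasible point exists, $T'$ counts all proper iterations.*

*Proof.* These iterates are proper. By Lemma 2.2, the boxes $B_i^\eta(y)$ of the other algorithm cover at least $T'/3$ of them in expectation. By (5), each box covers at most $\Gamma$. □

**Remark 3.6.** No comparison of this kind is possible once the lower bound has reached $h_\varepsilon$, since a competitor may guess a solution. For instance, take $h=0$, $X=[0,1]^d$, and $F(x)=\min\{2\varepsilon,\|x-x^*\|\}$ with an unknown point $x^*$. The bound $\Gamma C$, in contrast, covers the entire run.

**Remark 3.7.** The master problem contains at most one box per evaluation. We do not count the arithmetic in Step 3. A direct implementation needs a number of operations per test that is polynomial in $2^{d\kappa}$. Moreover, the constant in $Z$ is doubly exponential in $d$.

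## 4. Lower Bounds

We now examine how far the two counts in Theorem 3.4 can be reduced. Both constructions use finite sets $X$, which are modeled with one binary variable per point. We fix $L_i=1$, $\varepsilon=1/4$, and $\eta=1/8$ and let the domain grow. After rescaling, this is the same as a fixed domain with $\varepsilon\to0$.

### 4.1. Evaluations

**Theorem 4.1.** *Let $d\ge3$, $p\ge1$, and $\delta=\lceil d/2\rceil$. For every reliable algorithm, there are instances with arbitrarily large $\kappa$ on which its expected number of evaluations is*
$$\Omega_d\!\left(p\,C\,\frac{\kappa^{\delta-1}}{(\log\kappa)^{\delta+1}}\right).$$

The algorithm may use exact function values, full knowledge of $X$, and unlimited computation.

*Proof.* Let $\ell\ge p$ be a large integer and $\gamma=\binom{\ell+\delta-1}{\delta-1}$. Choose a prime $b\in[p\gamma\delta\ell,\,2p\gamma\delta\ell]$, and put $K=b^\ell$.

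*Points and blocks.* Fix distinct elements $\alpha_{l,s}\in\mathbb F_b$ for $l\in[\delta]$ and $s\in[\ell]$. For a polynomial $g$ over $\mathbb F_b$ of degree at most $\ell$, let $z_l\in\{0,\dots,K-1\}$ have the base-$b$ digits $g(\alpha_{l,1}),\dots,g(\alpha_{l,\ell})$, most significant first. Let $X$ consist of the resulting points
$$(z_1,-z_1,\dots,z_{\delta-1},-z_{\delta-1},Kz_\delta),$$
with a zero appended if $d$ is even. Since $\delta\ell\ge\ell+1$, there are $bK$ distinct points.

A *block* is obtained by choosing nonnegative integers with $j_1+\dots+j_\delta=\ell$ and prescribing the first $j_l$ digits of each $z_l$. There are $\gamma K$ blocks, and every point lies in $\gamma$ of them. By polynomial interpolation, every block has $b$ points. Two distinct blocks share at most one point, because they either contradict each other or together prescribe at least $\ell+1$ values of $g$.

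*Cubes.* A block is described by inequalities $a_l\le z_l<a_l+\beta_l$ with $\beta_l=b^{\ell-j_l}$. Let $Q$ be the open cube of side $K\beta_\delta$ whose lower corner is
$$\big(a_1-\tfrac12,\ \tfrac12-a_1-\beta_1,\ \dots,\ a_{\delta-1}-\tfrac12,\ \tfrac12-a_{\delta-1}-\beta_{\delta-1},\ Ka_\delta-\tfrac12\big),$$
with $-\frac12$ appended if $d$ is even. The side is at least $K$, so the only upper face that can cut off points of $X$ belongs to the coordinate $Kz_\delta$. Hence, $Q\cap X$ is exactly the block. Its points have distance at least $1/2$ from the boundary of $Q$. All these cubes lie in $D_i:=[-2K^2,2K^2]^d$.

*Functions.* For a cube $Q$ with center $y_Q$ and radius $r_Q$, put $\varphi_Q(y)=r_Q-\|y-y_Q\|$. The open cube of radius $\varphi_Q(y)$ around $y$ lies in $Q$. Mark each pair $(i,Q)$ independently with probability $\rho=\ln b/(p\gamma)$, which is at most $1$ for large $\ell$. Define
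$$F_0=\max\Big\{\tfrac12,\ \max_{Q\ne Q'}\min\{\varphi_Q,\varphi_{Q'}\}\Big\},\qquad F_i=\max\Big\{F_0,\ \max_{(i,Q)\text{ marked}}\varphi_Q\Big\}.$$
All $F_i$ are $1$-Lipschitz and at least $1/2$. Thus $h_\varepsilon=\infty$.

*The certificate is small.* For each marked pair $(i,Q)$, evaluate $F_i$ at $y_Q$. The box $B_i^\eta(y_Q)$ contains $Q\cap X$. Evaluate $F_1$ at each point that remains uncovered. This shows
$$\mathbb E\,C\le\rho p\gamma K+bK(1-\rho)^{p\gamma}\le K\ln b+K\le2K\ln b.$$

*Finding it is expensive.* Let $Q(y)$ be a cube that maximizes $\varphi_Q(y)$, with a fixed rule for ties. All other cubes satisfy $\varphi_Q(y)\le F_0(y)$. So $F_i(y)$ depends only on the mark of $(i,Q(y))$, which we reveal whenever $F_i(y)$ is evaluated.

If $F_i(y)=F_0(y)$, then $B_i(y)$ is an open cube of side $1$ or lies in two distinct cubes $Q$ and $Q'$. It therefore contains at most one point of $X$. Otherwise, $(i,Q(y))$ is marked and $B_i(y)\subseteq Q(y)$.

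Let $Y$ be the number of evaluations. The number of excluded points is at most $Y$ plus $b$ times the number of distinct marked pairs revealed. Given the past, each newly revealed pair is marked with probability $\rho$. At most $(1+b\rho)\,\mathbb EY\le2b\rho\,\mathbb EY$ points are thus excluded in expectation. By Lemma 2.2, this number is at least $bK/3$. Consequently,
$$\mathbb EY\ge\frac{Kp\gamma}{6\ln b}\ge\frac{p\gamma}{12\ln^2b}\,\mathbb E\,C.$$

Hence, for some fixed marking, the expected number of evaluations is at least $p\gamma C/(12\ln^2b)$. It remains to insert $\gamma=\Theta_d(\ell^{\delta-1})$, $\ln b=\Theta_d(\log\ell)$, and $\kappa=\Theta_d(\ell\log\ell)$. □

### 4.2. Master Problems

A *box-exclusion method* is a deterministic method that alternates between evaluations and master problems (2), built from the boxes of its evaluations. It learns about $X$ only through master solutions. It stops only with an $\varepsilon$-feasible point or an infeasible master problem. It has *budget* $E$ if, for every $k$, it makes at most $Ek$ evaluations before its $k$th master problem. Both Algorithm 1 and the method of [15] are of this type.

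**Theorem 4.2.** *Let $d\ge2$, and let $E,\ell,C_0$ be positive integers with $C_0\le2^\ell$. For every box-exclusion method with budget $E$, there is an instance with $p=1$, a linear function $F$, $C\le C_0$, and $\kappa=\Theta(\ell\log(E+1))$ on which the number of master problems is at least*
$$C_0\ell=\Omega\!\left(\frac{C_0\,\kappa}{\log(E+1)}\right).$$

*Proof.* It suffices to treat $d=2$. Put $T=C_0\ell$, $U=(E+1)^\ell$, and $V=(ET+1)U$. Let $F(y)=(y_1+y_2)/2$ on $[-2V,2V]^2$. This gives the stated order of $\kappa$.

The set $X$ will consist of points $(a_k',-a_k,k)$, $k\in[T]$, where $I_k=[a_k,a_k']\subseteq[0,V]$ has length between $1$ and $U$. The objective is the third coordinate. Since $F\ge1/2$ on these points, none is $\varepsilon$-feasible. A box $B(y)$ can exclude one of them only if $F(y)>0$. Its lower corner is then $(\xi,-\xi)$ with $\xi=(y_1-y_2)/2$. Thus, it excludes the $k$th point only if $\xi$ lies in the interior of $I_k$.

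We choose the intervals while the method runs. Let $e_k$ be the number of evaluations between master problems $k-1$ and $k$.

- If $k>1$ and $|I_{k-1}|\ge e_k+1$, choose $I_k\subseteq I_{k-1}$ of length $|I_{k-1}|/(e_k+1)$ whose interior contains none of the $e_k$ new values $\xi$.
- Otherwise, start a new *chain* with an interval $I_k\subseteq[0,V]$ of length $U$ whose interior contains none of the at most $ET$ values seen so far.

In both cases, the $k$th point is feasible for the $k$th master problem. The solution of that problem has index at most $k$ and does not depend on later choices. So the construction is consistent, and the first $T$ master problems are feasible.

If consecutive chains start at $k$ and $k'$, then $\prod_{k<j\le k'}(e_j+1)>U$. The inequality of arithmetic and geometric means gives $\prod_{j\le T}(e_j+1)\le(E+1)^T=U^{C_0}$. Hence, there are at most $C_0$ chains.

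Let $\xi$ be the midpoint of the last interval of a chain. Every interval of this chain satisfies $a_k'-\xi\in[\frac12,U]$ and $\xi-a_k\in[\frac12,U]$. The box $B^\eta(y)$ with $y=(\xi+U,-\xi+U)$ therefore covers all points of the chain. This proves $C\le C_0$. □

For the matching upper bound, let $p=1$, let $\kappa$ be large in terms of $d$, and let $\kappa^{d+4}\le E\le2^\kappa$. With $R=\lceil E^{1/5}\rceil$, we have $R^2\kappa^{(d+3)/2}\le4E^{9/10}$. By Theorem 3.4, Algorithm 1 then has budget $E$ and solves $O_d(C\kappa/\log E)$ master problems.

## 5. Conclusion

Under the assumptions of [15], the worst-case iteration bound can be kept while the number of MILPs stays within a logarithmic factor of the smallest certificate with a margin. For fixed $d\ge3$, not knowing where to evaluate costs a factor of $p\,\kappa^{d/2+O(1)}$ in evaluations, and this cost cannot be avoided. These are statements about complexity, and we make no claim about practical running times. Three questions remain open.

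1. What is the exact exponent between $\lceil d/2\rceil-1$ and $(d+5)/2$?
2. Is the logarithmic dependence on $1/\eta$ necessary when $\varepsilon$ is fixed?
3. Can the tests be selected in time polynomial in $C$ and $\kappa$?
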